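# Asymptotic Intermediate Efficiency of the Chi-squared and Log-likelihood Ratio Tests When Many Numbers of Cells Are Tried

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample is grouped into $N$ cells of equal probability for each of many values of $N$, and only the most significant chi-squared or log-likelihood ratio statistic is kept. We find the intermediate efficiency of this procedure at its true level. With $W\to\infty$ neighbouring values of $N$, the most significant chi-squared statistic has efficiency $3/2$ relative to the ordinary test at levels down to $W^{-2}$. Below that threshold the efficiency decreases to 1 along an explicit curve, while the *least* significant statistic retains efficiency $3/2$. Treated in this way, the log-likelihood ratio test beats the ordinary chi-squared test for every positive expected cell frequency. We also find the slope for a general set of values of $N$, a Gumbel limit for the maximum over all $N\le K$, and an almost sure law of the single logarithm.

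**Keywords.** Intermediate efficiency, chi-squared statistic, log-likelihood ratio statistic, number of cells, moderate deviations, Gumbel distribution.

**MSC (2020):** 62G10, 62G20, 60F10, 60G70

## 1. Introduction

To test the fit of a continuous distribution by grouping, one must first decide how many groups to use. Let $X_1,\dots,X_n$ be independent observations with density $f$, transformed so that the hypothesis reads $H_0: f=1$ on $[0,1)$. Cut $[0,1)$ into $N$ equal cells, and let $\eta_i$ be the number of observations in the $i$th cell. The chi-squared and log-likelihood ratio (LR) statistics are

$$\chi^2_N=\sum_{i=1}^N\frac{(\eta_i-n/N)^2}{n/N},\qquad \Lambda_N=2\sum_{i=1}^N\eta_i\log\frac{\eta_i}{n/N}.$$

We let $N$ grow with $n$ and consider alternatives

$$f_n=1+\delta(n)l_n,\qquad \int_0^1 l_n=0,\quad \|l_n\|_2=1,\quad \sup_n\|l_n\|_\infty<\infty,\quad \delta(n)\to0. \tag{1.1}$$

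For a prescribed sequence $N=N(n)$ much is known. Holst (1972) and Quine and Robinson (1985) compared the two tests under Pitman alternatives, where $n\delta^2(n)/\sqrt N$ has a finite positive limit. Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2016, 2022) treated intermediate alternatives, where this quantity diverges and the level tends to zero. They found that, near the Pitman range, $\chi^2_N$ is the best of the statistics $\sum_i h(\eta_i)$ subject to regularity conditions. It is strictly better than $\Lambda_N$ when $n/N$ has a finite positive limit.

The choice of $N$ has its own literature; see Mann and Wald (1942), Kallenberg, Oosterhoff and Schriever (1985) and, for current practice, Rolke (2026). Bogdan (1995) selected $N$ from the data. Ingster (2000) and Fromont and Laurent (2006) combined tests at several resolutions and bounded the resulting loss in separation rate. Hall (1985) showed that power can be gained by allowing cells to overlap.

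We ask a question that we have not found in this literature. *If many values of $N$ are tried and the most significant result is kept, what is the intermediate efficiency of the resulting test at its true level?* Since $N$ and $N+1$ cells give the same resolution, one might expect that trying both changes nothing, or only incurs a multiplicity penalty. In fact the search gains efficiency, and we determine the gain exactly.

The reason is visible in the covariance. When the sample size is Poisson, the standardized chi-squared statistics with $N\le M$ cells have null covariance

$$\Big(\frac NM\Big)^{1/2}\Big(1-\frac N{3M}\Big)+\frac{\gcd(N,M)^2}{3N^{1/2}M^{3/2}}. \tag{1.2}$$

For $M=N+1$ this tends to $2/3$. One third of the variance is therefore due to the accidental position of the cell boundaries, and that part is renewed whenever $N$ changes. Maximizing over many $N$ turns it into an almost deterministic shift. This remains true up to a definite point in the tail, which produces the threshold in the efficiency.

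Section 2 states the results and Section 3 proves them. The Appendix lists the known facts that we use. Throughout, $n/N\ge\lambda_0$ for a fixed $\lambda_0>0$. The letters $c,C$ denote positive constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $\Delta g(k)=g(k+1)-g(k)$.

## 2. The results

Both statistics have the form $S_N=\sum_i h(\eta_i)$, where, with $\lambda=n/N$,

$$h(k)=(k-\lambda)^2/\lambda\qquad\text{or}\qquad h(k)=2\{k\log(k/\lambda)-k+\lambda\}.$$

Let $\xi\sim Poi(\lambda)$, and define $\sigma>0$ and $g=g_\lambda$ by

$$\sigma g(k)=h(k)-Eh(\xi)-\lambda^{-1}\mathrm{Cov}(h(\xi),\xi)(k-\lambda),\qquad Eg^2(\xi)=1 .$$

The standardized statistic is

$$Z_N=\frac{S_N-NEh(\xi)}{\sigma\sqrt N}=N^{-1/2}\sum_{i=1}^N g(\eta_i).$$

For a set $\mathcal N$ of values of $N$, let $Z^{\max}$ and $Z^{\min}$ be the largest and the smallest of the $Z_N$, $N\in\mathcal N$, all computed from the same sample. Every test below rejects for large values of its statistic.

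The Charlier coefficients $a_j(\lambda)=\lambda^{j/2}E\Delta^jg(\xi)/\sqrt{j!}$ satisfy $a_0=a_1=0$ and $\sum a_j^2=1$, by Assertion A1. Put

$$\rho(\lambda)=a_2(\lambda),\qquad r(\lambda)=\sum_{j\ge2}\frac{2a_j^2(\lambda)}{j+1},\qquad \rho(\infty)=1,\quad r(\infty)=\frac23. \tag{2.1}$$

Here $\rho$ is the correlation coefficient that governs efficiency in Mirakhmedov (2016), and $r$ will be the share of the variance that is common to neighbouring values of $N$. For the chi-squared statistic, $Z_N=(\chi_N^2-N)/\sqrt{2N}$, $\rho\equiv1$ and $r\equiv2/3$.

We measure the performance of a statistic $V$ by its $\alpha$-slope

$$e(V)=-\log P_0\{V\ge \mathrm{med}_1V\},$$

where $\mathrm{med}_1$ is a median under the alternative. This is the slope of Ivchenko and Mirakhmedov (1995), with the median in place of the mean. Any other fixed quantile gives the same limits below.

**Theorem 2.1.** Let $N\to\infty$, $n/N\to\lambda\in(0,\infty]$ and $\mathcal N=\{N,\dots,N+W-1\}$, where $W\to\infty$ and $W\le N/\log N$. Suppose that the cells resolve the alternatives (1.1), in the sense that

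$$\sup_{0\le y\le1/N}\int_0^{1-y}\big(l_n(x+y)-l_n(x)\big)^2dx\to0. \tag{2.2}$$

For either statistic put

$$s=\rho(\lambda)\frac{n\delta^2(n)}{\sqrt{2N}},\qquad r=r(\lambda),\qquad m=\sqrt{2(1-r(n/N))\log W}.$$

a) If $s\to s_0\in[0,\infty)$, then $Z_N$ is asymptotically normal with mean $s_0$ and variance 1. Both $Z^{\max}-m$ and $Z^{\min}+m$ are asymptotically normal with mean $s_0$ and variance $r$.

b) Let $s\to\infty$, $s\le(\log N)^D$ for some $D$, and $s/\sqrt{2\log W}\to v\in[0,\infty]$. Then $e(Z_N)=(1+o(1))s^2/2$, and

$$\frac{e(Z^{\min})}{e(Z_N)}\to\frac1r,\qquad 
\frac{e(Z^{\max})}{e(Z_N)}\to \mathcal E(v)=\begin{cases}\dfrac1r,& v\le \dfrac r{\sqrt{1-r}},\\[3mm] 1+\dfrac{2\sqrt{1-r}}v-\dfrac r{v^2},& v>\dfrac r{\sqrt{1-r}}.\end{cases}$$

Condition (2.2) always holds when $l_n$ does not depend on $n$. Note that $\mathcal E(v)>1$ for every finite $v$.

**Corollary 2.1.** In Theorem 2.1 b), let $Z^{\min}$ be formed from the LR statistics. Then for every $\lambda\in(0,\infty]$,

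$$e(Z^{\min})/e(\chi^2_N)\to\rho^2(\lambda)/r(\lambda)>1 .$$

The same holds for $Z^{\max}$ when $v\le r/\sqrt{1-r}$.

The curve $\mathcal E$ comes from a result for general sets $\mathcal N$. Let $\mathcal N\subset[N_0,K]$ consist of $W\ge1$ integers, where

$$K\to\infty,\qquad \log N_0/\log\log K\to\infty. \tag{2.3}$$

Let $r$ be any one of the numbers $r(n/N)$, $N\in\mathcal N$, and put

$$\omega=\max_{N\in\mathcal N}|r(n/N)-r|,\quad T=\log W,\quad H=1+\log\log(eK/N_0),\quad m=\sqrt{2(1-r)T}.$$

For the chi-squared statistic $\omega=0$. Define

$$J(x)=\begin{cases}(x-m)_+/\sqrt r,& x\le m/(1-r),\\ \sqrt{x^2-2T},& x>m/(1-r).\end{cases} \tag{2.4}$$

For a density $f$ with cell probabilities $p_{N,i}$, put

$$u_{N,i}=\frac{np_{N,i}-n/N}{\sqrt{n/N}},\qquad s_N=\frac{\rho(n/N)}{\sqrt{2N}}\sum_{i=1}^Nu_{N,i}^2.$$

We consider alternatives such that, for some fixed $D$,

$$\|f-1\|_\infty\le K^{-1/4}\log^DK,\qquad \max_i|u_{N,i}|\le N^{-1/4}\log^DK\quad(N\in\mathcal N). \tag{2.5}$$

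**Theorem 2.2.** Assume (2.3).

a) For every $D$, uniformly in $0\le x\le\log^DK$,

$$\sqrt{-2\log P_0\{Z^{\max}\ge x\}}=J(x)+O(\sqrt H+\omega x).$$

b) Let $s_{(1)}\ge\dots\ge s_{(W)}$ be the ordered values of $s_N$. Under (2.5),

$$Z^{\max}=x^*+O_P(\sqrt H+\omega\sqrt T),\qquad x^*=\max_{j\le W}\Big\{s_{(j)}+\sqrt{2(1-r)\log j}\Big\}.$$

Consequently $\sqrt{2e(Z^{\max})}=J(x^*)+O(\sqrt H+\omega x^*)$.

It follows that a search over essentially all resolutions can beat the ordinary test whose $N$ is chosen with knowledge of the alternative. Put $N_*=\lceil\exp\{(\log\log K)^2\}\rceil$.

**Corollary 2.2.** Use the chi-squared statistic and $\mathcal N=\{N_*,\dots,K\}$, with $K\to\infty$. Let $l_n(x)=\sqrt2\cos2\pi kx$, where $k=\lfloor K^\gamma\rfloor$ and $0<\gamma<1$. Suppose that $\max_Ns_N/\sqrt{2\log K}\to v<\infty$. If $v>(3-\gamma)/\sqrt{12\gamma}$, then

$$\liminf\ e(Z^{\max})\big/\max_{N\in\mathcal N}e(Z_N)>1 .$$

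Under the hypothesis, the same method gives the limit law for the complete search. It also gives the almost sure behaviour of the ordinary statistics.

**Theorem 2.3.** Let $H_0$ hold, and let $\mathcal N=\{2,\dots,K\}$, where $K\to\infty$ and $K\le n/\lambda_0$. Put $b=\sqrt{\log\log K}$.

a) For the chi-squared statistic and every real $x$,

$$P_0\Big\{b\Big(\sqrt{3/2}\,Z^{\max}-\sqrt{\log K}-b\Big)+\log\frac{2\pi b}{\sqrt3}\le x\Big\}\to\exp(-e^{-x}).$$

b) The same holds for the LR statistic if $n/K\ge\log^2K$.

c) For the LR statistic with $n/K\to\lambda\in(0,\infty)$, in probability,

$$\frac{Z^{\max}}{\sqrt{2\log K}}\to\max_{\mu\ge\lambda}\sqrt{1-r(\mu)}>\frac1{\sqrt3}.$$

**Theorem 2.4.** Let $X_1,X_2,\dots$ be independent and uniform, and let $N(n)=\lfloor cn^\gamma\rfloor$ with $c>0$ and $0<\gamma\le1$. Put $\lambda=\lim n/N(n)$, and compute $Z_{N(n)}$ from $X_1,\dots,X_n$. Then almost surely

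$$\limsup_{n\to\infty}\frac{Z_{N(n)}}{\sqrt{2\log N(n)}}=\sqrt{1-r(\lambda)} .$$

In particular, $\limsup(\chi_N^2-N)/\sqrt{N\log N}=2/\sqrt3$ along $N=N(n)$.

**Remark 2.1.** For finite $\lambda$, the limits in Theorem 2.1 b) are also ratios of sample sizes, in the spirit of Inglot (1999). Against the same $f_n$, the ordinary test with $\lfloor tn\rfloor$ observations and $\lfloor tN\rfloor$ cells has shift $(1+o(1))s\sqrt t$. Apply Theorem 2.2 with $W=1$. At level $\exp\{-e(Z^{\max})\}$, the power of this test tends to 0 for $t<\mathcal E(v)$ and to 1 for $t>\mathcal E(v)$.

**Remark 2.2.** The second branch of (2.4) is the Bonferroni bound. Thus, when the error term in Theorem 2.2 is $o(\sqrt T)$, that bound is logarithmically sharp at levels below $W^{-r/(1-r)}$ and conservative at larger powers of $W$. For the chi-squared statistic the dividing level is $W^{-2}$.

**Remark 2.3.** The component of variance $r$ is the average of the statistic over all rotations of the grid, which is a statistic with overlapping cells. The idea that such statistics gain power is due to Hall (1985). Theorem 2.1 shows that extremes of ordinary statistics obtain this gain without averaging, and shows exactly how the maximum loses it.

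**Remark 2.4.** Our efficiency results concern shifts bounded by a power of $\log K$. This range contains the whole transition of $\mathcal E$ from $1/r$ to 1. We make no claim about more distant alternatives.

## 3. Proofs

Lemmas 3.1–3.3 describe a Gaussian model for the family $(Z_N)$. Lemmas 3.4 and 3.5 show that the model is accurate, with small relative error in the tails. We write $\ell=\log K$ and $z(k)=(k-\lambda)/\sqrt\lambda$.

**Lemma 3.1.** For both statistics and $\lambda,\lambda'\ge\lambda_0$:

(i) $\lambda^{j/2}|\Delta^jg_\lambda(k)|\le C(1+|z(k)|)^4$ for $j=0,1,2$.

(ii) $\sum j^2a_j^2(\lambda)\le C$, $\ 1-\rho^2(\lambda)\le C/\lambda$, and $\|a(\lambda)-a(\lambda')\|_2\le C|\log(\lambda/\lambda')|$.

(iii) $\rho>0$, $\ 2/5<r\le2/3$ and $r<\rho^2$. For the LR statistic, $r(\lambda)<2/3$ when $\lambda<\infty$.

**Proof.** For the chi-squared statistic $\Delta^2g=\sqrt2/\lambda$, so (ii) and (iii) are immediate.

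For the LR statistic, put $\varphi(k)=k\log k$ and $c_j=\lambda^{j/2}E\Delta^j\varphi(\xi)/\sqrt{j!}$ for $j\ge2$. Then $a_j=c_j/\|c\|_2$ and $\Delta^2g=\Delta^2\varphi/\|c\|_2$. We have $\Delta^2\varphi(k)=E(k+1+V)^{-1}$, where $V$ has the triangular density on $[-1,1]$. Since $V$ is symmetric with variance $1/6$,

$$\Delta^2\varphi(0)=2\log2,\qquad 1\le(k+1)\Delta^2\varphi(k)\le\tfrac{19}{18}\quad(k\ge1). \tag{3.1}$$

Also $|\Delta^3\varphi(k)|\le C(k+1)^{-2}$. From (3.1), $c_2\ge(1-e^{-\lambda})/\sqrt2$.

Assertion A1 and the bound $E(\xi+1)^{-i}\le i!\lambda^{-i}$ give

$$\sum j(j-1)c_j^2=\lambda^2E(\Delta^2\varphi)^2\le C,\qquad \sum j(j-1)(j-2)c_j^2=\lambda^3E(\Delta^3\varphi)^2\le C/\lambda.$$

These imply the first two claims of (ii). Moreover

$$\lambda c_j'(\lambda)=\tfrac j2c_j+\sqrt{\lambda(j+1)}\,c_{j+1},$$

so $\|\lambda c'(\lambda)\|_2\le C$. This gives the third claim.

By (3.1), $(\Delta^2\varphi(k))^2\le2/((k+1)(k+2))+1\{k=0\}$. Hence

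$$2c_2^2+6\sum_{j\ge3}c_j^2\le2(1-e^{-\lambda}-\lambda e^{-\lambda})+\lambda^2e^{-\lambda}<3(1-e^{-\lambda})^2\le6c_2^2 ,$$

where we used $\lambda e^{-\lambda/2}<1-e^{-\lambda}<\lambda$. Thus $\rho^2>3/5$. By (2.1), $2\rho^2/3\le r\le1/2+\rho^2/6$. Finally $\rho<1$, because $\varphi$ is not quadratic. This proves (iii).

For both statistics $\lambda|\Delta^2g(k)|\le C(1+z(k)^2)$, since $\lambda/(k+1)\le2+4z(k)^2$. As $E\Delta g(\xi)=0$, we may write $\Delta g(k)=E\{\Delta g(k)-\Delta g(\xi)\}$ and sum second differences. This gives $\sqrt\lambda|\Delta g(k)|\le C(1+|z(k)|)^3$. The same step with $Eg(\xi)=0$ completes (i). ∎

Let $\Pi$ be a Poisson process of unit intensity on $[0,\infty)\times[0,1)$. Call a pair $(n,N)$ a *design*. With $I_{N,i}$ the $i$th cell, put

$$Y_{n,N}=N^{-1/2}\sum_{i=1}^Ng_{n/N}\big(\Pi([0,n]\times I_{N,i})\big).$$

Let $(G_{n,N})$ be a centred Gaussian family with the same covariances. We omit $n$ when it is understood.

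**Lemma 3.2.** One can write $G=A+B$, where $A$ and $B$ are independent centred Gaussian families with $\mathrm{Var}A_{n,N}=r(n/N)$ and $\mathrm{Var}B_{n,N}=1-r(n/N)$. Moreover,

$$\mathrm{Var}(A_{n,N}-A_{n',M})\le C\big(|\log(n/n')|+|\log(N/M)|\big), \tag{3.2}$$

$$|\mathrm{Cov}(B_{n,N},B_{n',M})|\le\frac{\gcd(N,M)}{\max(N,M)},\qquad \mathrm{Var}(G_{n,N}-G_{n',N})\le C|\log(n/n')|. \tag{3.3}$$

For the chi-squared statistic with a common $n$, $\mathrm{Cov}(A_N,A_M)=e^{-t/2}-\frac13e^{-3t/2}$, where $t=|\log(N/M)|$.

**Proof.** Let $N\le M$, and put

$$x=N/M=e^{-t},\qquad d=\gcd(N,M),\qquad w=\exp\{-|\log(n/n')|/2\}.$$

Write $a_j=a_j(n/N)$ and $a_j'=a_j(n'/M)$. By Assertion A1,

$$\mathrm{Cov}(Y_{n,N},Y_{n',M})=\sum_{j\ge2}a_ja_j'w^j(NM)^{(j-1)/2}\sum_{i,k}|I_{N,i}\cap I_{M,k}|^j .$$

Each half-open $M$-cell contains at most one point of the $N$-grid. A cell with no such point contributes $M^{-j}$ to the inner sum. A cell with a point at relative position $y$ contributes $M^{-j}(y^j+(1-y)^j)$. The $N$ relative positions run $d$ times through the multiples of $d/N$ in $[0,1)$. So the covariance equals

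$$\sum_{j\ge2}a_ja_j'w^jx^{(j-1)/2}\{1-x+x\tau_j(N/d)\},\qquad \tau_j(q)=\frac1q\sum_{i=0}^{q-1}\Big\{\Big(\frac iq\Big)^j+\Big(1-\frac iq\Big)^j\Big\}. \tag{3.4}$$

Since $\tau_2(q)=2/3+1/(3q^2)$, this includes (1.2).

Regard $[0,1)$ as a circle, and let $\bar Y$ be the average of $Y$ over all rotations of $\Pi$. The law of $\Pi$ is rotation invariant, so this averaging is an orthogonal projection in $L^2$. Hence the families $\bar Y$ and $Y-\bar Y$ are uncorrelated. Let $A$ and $B$ be independent Gaussian families with their respective covariances.

Under a uniform rotation each relative position $y$ is uniform. The covariance of $A$ is therefore (3.4) with $\tau_j$ replaced by $2/(j+1)$, that is,

$$\sum_j a_ja_j'w^jR_j(t),\qquad R_j(t)=e^{-(j-1)t/2}-\tfrac{j-1}{j+1}e^{-(j+1)t/2}.$$

This gives the variances and the last claim of the lemma.

Now $\tau_j(q)$ is the sum of the left and right Riemann sums of $y^j$, so $|\tau_j(q)-2/(j+1)|\le1/q$. The covariance of $B$ is thus at most $x^{3/2}d/N\le d/M$ in absolute value.

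Finally,

$$\mathrm{Var}(A_{n,N}-A_{n',M})=\sum_j R_j(0)(a_j-a_j')^2+2\sum_j a_ja_j'\{R_j(0)-w^jR_j(t)\}.$$

Since $-1\le R_j'\le0$, the last bracket lies between $0$ and $t+j|\log w|$. Lemma 3.1 (ii) now gives (3.2). The same computation with $R_j$ replaced by 1 gives the second bound in (3.3). ∎

We record two consequences. Consider designs with distinct values of $N$ that satisfy $|\log(n/n')|\le C|\log(N/M)|$, for example designs with a common $n$. Suppose their values of $\log N$ lie in an interval of length $t$. Comparison with Brownian motion, by (3.2) and Assertion A3 (ii), (iii), gives

$$P\{\max_{N,M}|A_N-A_M|>C\sqrt t+y\}\le e^{-cy^2/t},\qquad y\ge0. \tag{3.5}$$

Covering $[\log N_0,\log K]$ by at most $e^{H-1}$ unit intervals, we obtain

$$E\max_{N\in\mathcal N}|A_N|\le C\sqrt H. \tag{3.6}$$

**Lemma 3.3.** Take any $W=e^T$ designs with distinct values of $N$. Let $\tilde B_N=B_N/\sqrt{\mathrm{Var}B_N}$ and $\tilde B^*=\max\tilde B_N$.

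(i) $P\{\tilde B^*\ge z-2\}\ge c\min(1,We^{-z^2/2})$ for all $z\ge0$.

(ii) If $T$ exceeds an absolute constant and $z\ge T^{-1/4}$, then

$$P\{\tilde B^*\ge\sqrt{2T}+z\}\le e^{-z\sqrt{2T}},\qquad P\{\tilde B^*\le\sqrt{2T}-z\}\le2e^{-Tz^2}.$$

**Proof.** Let $Q\ge4$. If $\gcd(N,M)/\max(N,M)\ge1/Q$, then $M/N$ is a ratio of two integers not exceeding $Q$. For given $N$ this leaves at most $Q^2$ values of $M$. By (3.3), a greedy selection yields $W'\ge W/Q^2$ of the $\tilde B_N$ with pairwise correlations at most $\kappa=3/Q$.

By Slepian's inequality, $\tilde B^*$ is stochastically larger than $\sqrt\kappa\,\zeta_0+\sqrt{1-\kappa}\,\zeta^*$. Here $\zeta_0,\dots,\zeta_{W'}$ are independent standard normal variables and $\zeta^*=\max_{i\ge1}\zeta_i$.

For (i), take $Q=(z+2)^2$. On the event $\{\zeta_0\ge0,\ \zeta^*\ge z-1\}$ the comparison variable is at least $z-2$. This event has the required probability, because $1-\Phi(z-1)\ge cQ^2e^{-z^2/2}$.

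The first bound in (ii) is the union bound. For the second, take $Q=T^2$. If the comparison variable is at most $\sqrt{2T}-z$, then either $\sqrt\kappa\,\zeta_0\le-z/4$ or $\zeta^*\le\sqrt{2T}-z/2$. The first event has probability at most $e^{-z^2T^2/96}$. When $z\ge4\sqrt{2T}$, the second has probability at most $e^{-W'z^2/32}$. For smaller $z$, its probability is at most

$$\exp\{-W'(1-\Phi(\sqrt{2T}-T^{-1/4}/2))\}\le\exp\{-cT^{-9/2}e^{T^{1/4}/\sqrt2}\}\le e^{-32T^2}.$$

For large $T$, each of these bounds is at most $e^{-Tz^2}$ in its range. ∎

In the next two lemmas we assume (2.3) and consider at most $K^C$ designs with $N\in[N_0,K]$. Either $H_0$ holds, or $n$ is common to all designs and (2.5) holds.

Write $X\prec y$ if for every $D$ there is $D'$ such that $P\{|X|>\ell^{D'}y\}\le\exp(-\ell^D)$ for large $K$, uniformly in all suppressed indices. This relation is preserved by maxima over $K^C$ indices. By Markov's inequality, it holds if $\|X\|_q\le(q\ell)^Cy$ for all $q\ge\ell$. By (2.3), every positive power of $N_0$ eventually exceeds every power of $\ell$.

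For at most $K$ independent variables with $\|\zeta_i\|_q\le(q\ell)^Cy$, Assertion A2 gives

$$\sum(\zeta_i-E\zeta_i)\prec y+\Big(\sum\mathrm{Var}\,\zeta_i\Big)^{1/2}. \tag{3.7}$$

Together with Lemma 3.1 (i), it also gives, for independent $\xi_i\sim Poi(\lambda)$ and $q\ge2$,

$$\Big\|\sum_{i\le k}g(\xi_i)\Big\|_q\le Cq^5\sqrt k. \tag{3.8}$$

**Lemma 3.4.** The observations and $\Pi$ can be coupled so that $Z_N-Y_N-s_N\prec N^{-1/16}$ for all the designs.

**Proof.** Let the observations arrive at the jumps of an independent unit rate Poisson process $\nu$. Fix a design, put $\lambda=n/N$, and drop the index $N$ from $p_{N,i}$ and $u_{N,i}$. Let $F(j)$ be the sum of $g_\lambda$ over the cell counts of the first $j$ observations.

*Step 1: $F(n)-F(\nu(n))\prec N^{1/4}$.* Given $D$, put $t=\ell^D\sqrt n$ and $\nu_-=\nu(n-t)$. Outside an event of probability $C\exp(-c\ell^{2D})$, both $n-\nu_-$ and $\nu(n)-\nu_-$ lie in $[0,2t]$, and $\nu(n+2t)-\nu_-\ge2t$. We work outside that event. It suffices to bound $F(\nu_-+j)-F(\nu_-)$ for $j=n-\nu_-$ and for $j=\nu(n)-\nu_-$.

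Let $\xi_i$ be the cell counts of the first $\nu_-$ observations, and $d_i$ those of the next $j$. Then

$$\Big|F(\nu_-+j)-F(\nu_-)-\sum_i d_i\Delta g(\xi_i)\Big|\le\sum_i d_i(d_i-1)\max_{0\le k\le d_i}|\Delta^2g(\xi_i+k)|. \tag{3.9}$$

The $\xi_i$ are independent Poisson variables whose means $\theta_i$ satisfy $\theta_i-\lambda\prec N^{-1/4}\sqrt\lambda$. Also $d_i\le d_i'$, where $d_i'$ counts the arrivals in cell $i$ during $(n-t,n+2t]$. The $d_i'$ are independent Poisson variables with means $\mu_i\prec\sqrt{\lambda/N}$.

By Lemma 3.1 (i), the maxima in (3.9) are $\prec1/\lambda$. The variable $d_i'(d_i'-1)$ has mean $\mu_i^2$ and variance $4\mu_i^3+2\mu_i^2$. So (3.7) with $y=\lambda$ gives $\sum d_i'(d_i'-1)\prec\lambda$. Hence the right side of (3.9) is $\prec1$.

Condition on $\nu$ and on the first $\nu_-$ observations. Then $\sum d_i\Delta g(\xi_i)$ is a sum of $j$ independent terms. Each is bounded by $\max|\Delta g(\xi_i)|\prec\lambda^{-1/2}$ and has mean $\sum p_i\Delta g(\xi_i)$. By Hoeffding's inequality, the centred sum is $\prec\sqrt{t/\lambda}\prec N^{1/4}$.

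Differentiating a Poisson expectation with respect to its mean applies $\Delta$ to the function. Therefore $|E\Delta g(\xi_i)|\le C|\theta_i-\lambda|/\lambda$. As $p_i\le2/N$, (3.7) gives $\sum p_i\Delta g(\xi_i)\prec N^{-1/4}\lambda^{-1/2}$. After multiplication by $j\prec\sqrt{N\lambda}$, this is $\prec N^{1/4}$. Step 1 follows.

Under $H_0$ the lemma is now proved: let $\Pi$ consist of the arrival times marked by the observations.

*Step 2: the alternative.* The first $\nu(n)$ observations form a Poisson process of intensity $nf$. Couple it with one of intensity $n$ through a common part of intensity $n\min(f,1)$. Let $\xi_i'$ and $\xi_i$ now denote the respective cell counts. The pairs $(\xi_i',\xi_i)$ are independent over $i$. With $z'=z(\xi_i')$ and $z=z(\xi_i)$,

$$E(z'-z)^2\le u_i^2+\|f-1\|_\infty\prec N^{-1/4}.$$

Put $\zeta_i=g(\xi_i')-g(\xi_i)$. Lemma 3.1 (i) and the Cauchy–Schwarz inequality give

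$$E\zeta_i^2\le CE\{|z'-z|(1+|z|+|z'|)^9\}\prec N^{-1/8}.$$

By (3.7), $N^{-1/2}\sum(\zeta_i-E\zeta_i)\prec N^{-1/16}$.

If $\xi\sim Poi(\theta)$ and $|\theta-\lambda|=o(\sqrt\lambda)$, then $E\Delta^3g(\xi)=\theta^{-1}\mathrm{Cov}(\Delta^2g(\xi),\xi)=O(\lambda^{-3/2})$. Taylor's formula in the Poisson mean therefore yields

$$E\zeta_i=\rho(\lambda)u_i^2/\sqrt2+O(|u_i|^3).$$

Hence $N^{-1/2}\sum E\zeta_i-s_N\prec N^{-1/4}$. ∎

The next proof applies Lindeberg's method to a smoothed maximum, as in Chernozhukov, Chetverikov and Kato (2013). For related bounds with relative error, see Kuchibhotla, Mukherjee and Banerjee (2021).

**Lemma 3.5.** Let ext denote either the maximum or the minimum over the designs. For every $D\geq1$, uniformly in real $x$,

$$P\{\mathrm{ext}\,Z_N\ge x\}\le(1+o(1))P\{\mathrm{ext}(G_N+s_N)\ge x-1/\ell\}+\exp(-\ell^D).$$

The same holds with $Z_N$ and $G_N+s_N$ interchanged.

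**Proof.** Divide $[0,1)$ into $k=\lfloor\sqrt{N_0}\rfloor$ equal blocks. From each $Y_N$ delete the cells that are not contained in one block; there are at most $k$ of them. What remains is a vector $Y'=V_1+\dots+V_k$ with independent centred summands, one for each block.

Let $G'=\Gamma_1+\dots+\Gamma_k$, where the $\Gamma_j$ are independent centred Gaussian vectors with the covariances of the $V_j$. By (3.8), $\|Y-Y'\|_\infty\prec N_0^{-1/4}$. If $(G,G')$ is jointly Gaussian with the covariance of $(Y,Y')$, then also $\|G-G'\|_\infty\prec N_0^{-1/4}$. In view of Lemma 3.4, it suffices to compare $Y'$ with $G'$, allowing a shift of $1/(2\ell)$.

Put $\beta=\ell^{D+3}$. For the maximum use

$$\Psi=\frac S{1+S},\qquad S(v)=\sum e^{\beta(v_N+s_N-x)},$$

and for the minimum use

$$\Psi=\frac1{1+S},\qquad S(v)=\sum e^{-\beta(v_N+s_N-x)}.$$

The sums run over the designs. Suppose $|\mathrm{ext}(v_N+s_N)-x|\ge1/(4\ell)$. Then $\Psi(v)$ differs from the indicator of $\{\mathrm{ext}(v_N+s_N)\ge x\}$ by at most $\exp(-\ell^{D+1})$.

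The $i$th derivative of $S$ in a direction $w$ is at most $(\beta\|w\|_\infty)^iS$ in absolute value. So in both cases $0\le\Psi\le1$ and

$$|\partial_w^3\Psi(v)|\le13(\beta\|w\|_\infty)^3\Psi(v),\qquad e^{-\beta\|w\|_\infty}\le\frac{\Psi(v+w)}{\Psi(v)}\le e^{\beta\|w\|_\infty}. \tag{3.10}$$

Replace the $V_j$ by the $\Gamma_j$ one at a time, taking all these vectors independent. At step $j$, let $U$ be the sum of the other terms, let $V$ be $V_j$ or $\Gamma_j$, and put $y=\beta\|V\|_\infty$. By (3.8), $\|y\|_q\le C\beta q^5k^{-1/2}$ for $q\ge\ell$. Hence

$$Ey^3\le\ell^Ck^{-3/2},\qquad E\{y^3;\,y>1\}\le\exp(-\ell^{D+2}).$$

Expand $\Psi(U+V)$ around $U$. The terms of order at most two have the same expectation for both choices of $V$. By (3.10), the remainder is at most $Cy^3(\Psi(U)+1\{y>1\})$. Also by (3.10), $E\Psi(U)\le6E\Psi(U+V)$.

Thus each of $E\Psi(U+V_j)$ and $E\Psi(U+\Gamma_j)$ is at most $1+\ell^Ck^{-3/2}$ times the other, plus $C\exp(-\ell^{D+2})$. After $k$ steps the factor is at most $\exp(\ell^Ck^{-1/2})=1+o(1)$, and the additive error is $o(\exp(-\ell^{D}))$. The lemma follows. ∎

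We prove Theorem 2.2 first.

**Proof of Theorem 2.2.** We may replace $Z_N$ by $G_N+s_N$. Indeed, $P\{\max G_N\ge x\}\ge1-\Phi(x)$, so the additive error in Lemma 3.5 is negligible once its exponent $D$ is large enough.

For $x\ge0$, direct minimization gives

$$\frac{J(x)^2}2=\min_{y,z\ge0,\ y+z=x}\Big\{\frac{y^2}{2r}+\Big(\frac{z^2}{2(1-r)}-T\Big)_+\Big\}. \tag{3.11}$$

Also $1\le J'\le r^{-1/2}$ on $(m,\infty)$. Choose $\theta=1+C\omega$ so that all the numbers $(\mathrm{Var}A_N/r)^{1/2}$ and $(\mathrm{Var}B_N/(1-r))^{1/2}$ lie in $[1/\theta,\theta]$.

*Part a), upper bound for the probability.* Put $A'=(\max A_N-C\sqrt H)/\theta$ and $B'=\max B_N/\theta$. These variables are independent. By (3.6), Assertion A3 (iii) and the union bound, for $y,z\ge0$,

$$P\{A'\ge y\}\le e^{-y^2/(2r)},\qquad P\{B'\ge z\}\le\min\big(1,We^{-z^2/(2(1-r))}\big).$$

Let $x\ge m+1$. Cover the event $\{A'+B'\ge x\}$ by the following cases:

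- $B'<m+1$;
- $B'\in[m+j,m+j+1)$, for an integer $1\le j\le x-m-1$;
- $B'\ge x-1$.

By (3.11), each case contributes at most $\exp\{-J(x-1)^2/2\}$. There are at most $x-m+1\le J(x-1)+2$ cases. Hence

$$\sqrt{-2\log P\{\max G_N\ge\theta x+C\sqrt H\}}\ge J(x)-C .$$

This is trivially true for $0\le x<m+1$ as well.

*Part a), lower bound for the probability.* Let $(y,z)$ attain the minimum in (3.11), and let $\hat N$ maximize $\tilde B_N$. Given $B$, the standardized value of $A_{\hat N}$ is standard normal. If it exceeds $y/\sqrt r$, and $\tilde B^*\ge z/\sqrt{1-r}-2$, then $G_{\hat N}\ge x/\theta-2$. By Lemma 3.3 (i), this happens with probability at least $c(1+y)^{-1}\exp\{-J(x)^2/2\}$. Since $y\le J(x)$,

$$\sqrt{-2\log P\{\max G_N\ge x/\theta-2\}}\le J(x)+C.$$

The two bounds and the Lipschitz property of $J$ prove a).

*Part b).* Number the $\tilde B_N$ in the order of decreasing $s_N$. For $y\ge1$,

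$$P\{\tilde B_{(j)}>\sqrt{2\log j}+y\ \text{for some } j\}\le e^{-y^2/2}\sum_{j\ge1}j^{-1}e^{-\sqrt{2\log j}}\le Ce^{-y^2/2}.$$

With (3.6), this gives the upper bound for $\max(G_N+s_N)$.

For the lower bound, let $j$ attain the maximum that defines $x^*$. By Lemma 3.3 (ii), $\max_{i\le j}\tilde B_{(i)}\ge\sqrt{2\log j}-O_P(1)$; for bounded $j$ this is trivial. All these indices have $s_{(i)}\ge s_{(j)}$, and (3.6) finishes the proof of b).

By (2.5), $x^*$ is bounded by a power of $\ell$, and $x^*\ge m$. So the formula for the slope follows from a) and b). ∎

**Proof of Theorem 2.1.** Take $N_0=N$ and $K=N+W-1$. Then $H\le2$, and $\omega=O(1/\ell)$ by Lemma 3.1 (ii). Since $\delta^2(n)\le Cs\sqrt N/n$, condition (2.5) holds.

For $M\ge N$, the squared $L^2$ distance from $l_n$ to its averages over the $M$-cells is at most the supremum in (2.2). Hence $s_M=(1+o(1))s$ uniformly in $M\in\mathcal N$.

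Put $\Omega=\max_{M\in\mathcal N}|A_M-A_N|$. By (3.5), $\Omega\to0$ in probability. By Lemma 3.3 (ii) and symmetry,

$$\max B_M=m+o_P(1),\qquad \min B_M=-m+o_P(1).$$

So the maximum and the minimum of $G_M+s_M$ equal $A_N\pm m+(1+o(1))s+o_P(1)$. Lemma 3.5 now gives a). In the setting of b), it shows that the medians of $Z_N$, $Z^{\max}-m$ and $Z^{\min}+m$ are all $(1+o(1))s$.

Theorem 2.2, applied to $\{N\}$ and to $\mathcal N$, gives

$$\sqrt{2e(Z_N)}=s+o(s),\qquad \sqrt{2e(Z^{\max})}=J(m+s)+o(s).$$

By (2.4), $J(m+s)^2/s^2\to\mathcal E(v)$.

It remains to treat the minimum. Let $y=(1+o(1))s$ and fix a small $\varepsilon>0$. The probability $P\{\min G_M\ge-m+y\}$ is at most

$$P\{A_N\ge(1-2\varepsilon)y\}+P\{\Omega\ge\varepsilon y\}+P\{\min B_M\ge-m+\varepsilon y\}.$$

By the independence of $A$ and $B$, it is at least

$$\big(P\{A_N\ge(1+2\varepsilon)y\}-P\{\Omega\ge\varepsilon y\}\big)\,P\{\min B_M\ge-m-\varepsilon y\}.$$

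The last factor tends to 1. By (3.5) and Lemma 3.3 (ii),

$$P\{\Omega\ge\varepsilon y\}\le e^{-c\varepsilon^2y^2\ell},\qquad P\{\min B_M\ge-m+\varepsilon y\}\le2e^{-T\varepsilon^2y^2/4}.$$

Both bounds are negligible compared with the tails of $A_N$, because $\ell,T\to\infty$. Letting $\varepsilon\to0$ and applying Lemma 3.5, we obtain $e(Z^{\min})=(1+o(1))s^2/(2r)$. ∎

**Proof of Corollaries 2.1 and 2.2.** The shift $s$ of the LR statistic is $\rho(\lambda)$ times that of the chi-squared statistic. So Corollary 2.1 follows from Theorem 2.1 and Lemma 3.1 (iii).

In Corollary 2.2, the average of $l_n$ over the $i$th cell is

$$\sqrt2\,\frac{\sin(\pi k/N)}{\pi k/N}\cos\frac{2\pi k(i-1/2)}N .$$

Hence $s_N=0$ if $N$ divides $2k$, and otherwise

$$s_N=\frac{n\delta^2(n)}{\sqrt{2k}}\,\psi(k/N),\qquad \psi(y)=\sqrt y\Big(\frac{\sin\pi y}{\pi y}\Big)^2 .$$

The function $\psi$ is continuous and tends to zero at $0$ and at $\infty$. Also $2k$ has boundedly many divisors larger than any fixed positive multiple of $k$.

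Put $s=\max s_N$. For each $\varepsilon\in(0,1)$, the number of $N$ with $s_N\ge\varepsilon s$ is therefore of exact order $k$. It follows that

$$x^*=\max\{m,\ s+\sqrt{2\gamma\ell/3}\}+o(\sqrt\ell).$$

Condition (2.5) holds, because $\delta^2(n)\le Cs/\sqrt K$ and $u_{N,i}^2\le Cs/\sqrt N$.

Apply Theorem 2.2 to $\mathcal N$ and to its one-point subsets, noting that $H=O(\log\ell)$. The one-point subsets give $\max_Ne(Z_N)=(1+o(1))s^2/2$. By (3.11), $J(x)^2\ge x^2-2T$. So the lower limit in the corollary is at least

$$\{(v+\sqrt{\gamma/3})^2-1\}/v^2.$$

This exceeds 1 when $v>(3-\gamma)/\sqrt{12\gamma}$. ∎

**Proof of Theorem 2.3.** We first discard the small values of $N$. Take a set of cells of total length $p\le2/3$. At total count $j$, the density of their multinomial counts with respect to independent $Poi(n/N)$ counts is

$$P\{Poi(n(1-p))=n-j\}\big/P\{Poi(n)=n\}\le C.$$

Splitting the cells into two such sets and using (3.8), we get $\|Z_N\|_q\le Cq^5$. The choice $q=(\log\ell)^2$ gives

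$$\max_{N<N_*}|Z_N|=O_P(\log^{10}\ell)=o_P(\sqrt\ell).$$

By Lemma 3.5, it remains to study the maximum of $G_N$ over $N_*\le N\le K$.

*Part c).* By (3.6), $\max|A_N|=o_P(\sqrt\ell)$. The union bound for $B$ then gives the upper estimate.

By Lemma 3.1, $r(\mu)$ is continuous, is less than $2/3$, and tends to $2/3$ as $\mu\to\infty$. It therefore attains its minimum over $[\lambda,\infty)$. For every $\varepsilon>0$, a positive proportion of the $N\le K$ have $r(n/N)$ within $\varepsilon$ of this minimum. Lemma 3.3 (ii), applied to these $N$, gives the lower estimate.

*Part a).* By Lemma 3.2 we may take $A_N=\sqrt{2/3}\,U(\log N)$, where

$$U(t)=\sqrt3\int_{-\infty}^t\big(e^{-(t-y)/2}-e^{-3(t-y)/2}\big)\,d\mathsf W(y) \tag{3.12}$$

and $\mathsf W$ is a Brownian motion independent of $B$. Indeed, $U$ is stationary with covariance

$$\tfrac32e^{-|t|/2}-\tfrac12e^{-3|t|/2}=1-\tfrac38t^2+o(t^2).$$

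Divide $(\ell/2,\ell]$ into $\lceil\ell^2\rceil$ equal parts. The part containing $t$ contains $\exp\{t+O(\log\ell)\}$ of the points $\log N$. With probability tending to 1, the following hold on all parts simultaneously:

- $\max\tilde B_N=\sqrt{2t}+O(\ell^{-1/4})$, by Lemma 3.3 (ii);
- the oscillation of $U$ is $O(\ell^{-1/4})$, by the argument for (3.5).

The maximum of $G_N$ over $N\le\sqrt K$ is at most $(1+o_P(1))\sqrt{\ell/3}$, so these $N$ may be ignored. Therefore

$$\sqrt{3/2}\,\max G_N=\max_{\ell/2\le t\le\ell}\{U(t)+\sqrt t\}+O_P(\ell^{-1/4}). \tag{3.13}$$

Put

$$u=b+\frac{x-\log(2\pi b/\sqrt3)}b,\qquad L=\frac{2\sqrt\ell}b,\qquad \mu(u)=\frac{\sqrt3}{4\pi}e^{-u^2/2}.$$

By (3.13), we need the probability that $U(t)\le u+\sqrt\ell-\sqrt t$ throughout $[\ell/2,\ell]$. At $t=\ell-Lz$ this boundary is at least $u+z/b$, and for bounded $z$ it equals $u+(z+o(1))/b$. Furthermore,

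$$L\mu(u+z/b)\to e^{-x-z},\qquad L\mu(u+z/b)\le Ce^{-z/2}\quad(z\ge0). \tag{3.14}$$

Apply the first part of Assertion A4 to successive intervals of length $L$. It shows that a crossing with $z\ge z_0$ has probability at most $Ce^{-z_0/2}$.

Divide the remaining range $0\le z\le z_0$ into finitely many intervals of length $\varepsilon$. On each, bound the boundary from above and below by its values at the endpoints. By (3.14) and Assertion A4, the probability that $U$ stays below $u+(z+o(1))/b$ on one such interval tends to $\exp(-\varepsilon e^{-x-z})$.

These events are asymptotically independent. To see this, delete an initial stretch of length $b$ from each $t$-interval. By Assertion A4, this changes the probabilities by $o(1)$. On what remains, the part of (3.12) that comes from times before the start of the interval is uniformly $O_P(e^{-b/2})=o_P(1/b)$. Removing this part leaves independent processes and does not alter the limits.

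Multiply the limits, let $\varepsilon\to0$, and then let $z_0\to\infty$. The result is

$$\exp\Big\{-\int_0^\infty e^{-x-z}dz\Big\}=\exp(-e^{-x}).$$

*Part b).* Realize the Gaussian families of the two statistics jointly, with the covariances of the corresponding variables $Y_N$. Their difference at $N$ has variance $2-2\rho(n/N)\le C\ell^{-2}$, by Lemma 3.1 (ii). Its maximum absolute value is $O_P(\ell^{-1/2})=o_P(1/b)$. So b) follows from a). ∎

**Proof of Theorem 2.4.** Consider the designs $(n,N(n))$ with $2^k\le n\le2^{k+1}$. Put $N_0=N(2^k)$ and $K=N(2^{k+1})$. Then $\ell$ is of order $k$ and $H=O(1)$. There are at most $K^C$ designs, and the number of distinct values of $N$ among them is of order $K$.

Choose one representative design for each value of $N$. Designs with the same $N$ satisfy $|\log(n/n')|\le C/K$. By (3.3), each $G_{n,N}$ differs from its representative by $\prec K^{-1/2}$. Distinct representatives satisfy $|\log(n/n')|\le(2/\gamma)|\log(N/M)|$, so (3.6) applies to them. Also $r(n/N(n))\to r(\lambda)$.

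Fix $\varepsilon>0$. Assertion A3 (iii) and Lemma 3.3 (ii) give, for large $k$,

$$P\Big\{\Big|\max G_{n,N}-\sqrt{2(1-r(\lambda))\ell}\Big|>\varepsilon\sqrt\ell\Big\}\le e^{-c(\varepsilon)k}.$$

By Lemma 3.5, the probability that the maximum of $Z_{N(n)}$ over the block exceeds $\sqrt{2(1-r(\lambda))\ell}+2\varepsilon\sqrt\ell$ is summable in $k$. The Borel–Cantelli lemma gives the upper bound.

Again by Lemma 3.5, this maximum exceeds $\sqrt{2(1-r(\lambda))\ell}-2\varepsilon\sqrt\ell$ with probability tending to 1. Almost surely it therefore does so for infinitely many $k$. This gives the lower bound. ∎

## Appendix

**Assertion A1.** Let $\Pi$ be a Poisson process with intensity measure $\mu$, and let $E_1,E_2$ be sets of finite measure. If $\varphi(\Pi(E_1))$ and $\psi(\Pi(E_2))$ are square integrable, then

$$E\,\varphi(\Pi(E_1))\psi(\Pi(E_2))=\sum_{j\ge0}\frac{\mu(E_1\cap E_2)^j}{j!}\,E\Delta^j\varphi(\Pi(E_1))\,E\Delta^j\psi(\Pi(E_2)).$$

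This is a special case of Theorem 1.1 of Last and Penrose (2011).

**Assertion A2.** There is an absolute constant $C$ such that, for independent centred variables $\zeta_i$ and $q\ge2$,

$$\Big\|\sum\zeta_i\Big\|_q\le Cq\Big\{\Big(\sum E\zeta_i^2\Big)^{1/2}+\Big(\sum E|\zeta_i|^q\Big)^{1/q}\Big\}.$$

In particular, $\|\xi-\theta\|_q\le Cq(1+\sqrt\theta)$ for $\xi\sim Poi(\theta)$.

This is Rosenthal's inequality. For the dependence on $q$, see Johnson, Schechtman and Zinn (1985).

**Assertion A3.** Let $X$ and $X'$ be centred Gaussian vectors, or continuous centred Gaussian processes on a compact interval.

(i) (Slepian) If their variances agree and $EX_iX_j\le EX_i'X_j'$ for all $i,j$, then $\max X$ is stochastically larger than $\max X'$.

(ii) (Sudakov–Fernique) If $E(X_i-X_j)^2\le E(X_i'-X_j')^2$ for all $i,j$, then $E\max X\le E\max X'$.

(iii) (Borell–TIS) For $y\ge0$, $P\{\max X\ge E\max X+y\}\le\exp\{-y^2/(2\max_i EX_i^2)\}$.

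See Adler and Taylor (2007, Chapter 2).

**Assertion A4.** Let $U$ be a continuous stationary centred Gaussian process. Suppose its covariance is $1-\lambda_2t^2/2+o(t^2)$ as $t\to0$, with $0<\lambda_2<\infty$, and is $o(1/\log t)$ as $t\to\infty$. Put $\mu(u)=(2\pi)^{-1}\sqrt{\lambda_2}\,e^{-u^2/2}$. Then

$$P\{\max_{[0,L]}U>u\}\le1-\Phi(u)+L\mu(u).$$

If $L,u\to\infty$ and $L\mu(u)\to\tau$, then $P\{\max_{[0,L]}U\le u\}\to e^{-\tau}$.

The first statement follows from Rice's formula. For both, see Leadbetter, Lindgren and Rootzén (1983, Chapters 7 and 8).
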